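# The Sample Complexity of Information Elicitation Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer wants a seller to report which of $n$ values it has observed, and may condition the payment on a later event with $d$ possible outcomes. Zohar and Rosenschein showed how to set the payments when the buyer knows the conditional distributions of the outcome exactly or up to a small error. We determine how far this requirement can be weakened when the buyer's knowledge comes from samples.

Suppose the distributions are pairwise $\gamma$-far in total variation, the design may fail with probability $\delta$, and $L=\ln(n/\delta)$. Assume that $\gamma$ and $\delta$ are below absolute constants and that $L\le d/\ln^3(d/\gamma)$. Then the number of samples per value needed to design a strictly truthful payment scheme is
$$\Theta\big(d^{2/3}L^{1/3}\gamma^{-4/3}+d^{1/2}L^{1/2}\gamma^{-2}\big).$$
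An explicit scheme based on harmonic numbers attains this bound. The lower bound persists even if the seller may choose among $(d/(L\gamma^2))^{1/3}$ contracts for each report. In contrast, if the seller knows its distribution and discloses all of it, the second term alone is necessary and sufficient. For sufficient sample sizes up to $d$, we also determine, within a logarithmic factor, the range of payments needed to induce effort.

## 1 Introduction

A contract for advice is usually written by the party that knows less. The buyer has to choose payments under which honesty is the expert's best policy, and whether they succeed depends on probabilities that the expert understands better.

Zohar and Rosenschein [1] addressed this difficulty with payment schemes that tolerate small differences in beliefs. One of their motivations was that agents who learn from samples end up with similar beliefs. When there are many possible outcomes, however, most of them may never appear in the buyer's records. We ask how many records are really needed.

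### 1.1 An Example Scenario

Dana operates a data center, and hires Eli to find out which of $n$ faults affects a server. She cannot check his diagnosis, but she will see the server's next crash report, which carries one of $d$ signatures. For each fault she has $N$ old reports, where $N$ is much smaller than $d$.

Dana must show Eli a table of payments, indexed by diagnosis and signature. Eli knows the true frequencies, and will exploit any error in the table. We shall see that Dana can make him truthful even though the next signature will probably be one she has never seen.

### 1.2 Designing Payments vs. Estimating Probabilities

The natural approach is to estimate the distributions and then use a scheme that tolerates every error of the relevant size. This fails for Dana. If all probabilities are at most $2/d$, then any two of the distributions are within $L_\infty$ distance $1/d$ of their midpoint, so no scheme tolerates all errors of size $1/d$. An empirical distribution of fewer than $d/3$ samples always has a larger error.

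Truthfulness asks for less than accurate estimates. It only requires certain sums over all outcomes to have the correct sign, and errors within these sums can cancel.

### 1.3 Contribution

Let $\gamma$ be a lower bound on the total variation distance between any two conditional distributions, let $\delta$ be the allowed failure probability, and put $L=\ln(n/\delta)$. Throughout the paper we assume
$$n\ge2,\qquad 0<\gamma\le\gamma_0,\qquad 0<\delta\le \tfrac1{100},\qquad L\le \frac{d}{\ln^3(d/\gamma)}, \tag{1}$$
where $\gamma_0$ is a sufficiently small absolute constant. For fixed $\gamma$, this allows $n$ to be almost exponential in $d$. Define
$$N^*=\Big(\frac{d^2L}{\gamma^4}\Big)^{1/3}+\frac{\sqrt{dL}}{\gamma^2}.$$

1. We give an explicit scheme that is truthful with $O(N^*)$ samples per value. It works both for a seller who knows the distributions and for one who relies on an independent sample at least as large as the buyer's.

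2. We show that $\Omega(N^*)$ samples are necessary for a seller who knows the distributions. This remains true if each report comes with a menu of up to $(d/(L\gamma^2))^{1/3}$ contracts. With direct revelation of the seller's beliefs, the answer drops to $\Theta(\sqrt{dL}/\gamma^2)$. For fixed $n,\gamma,\delta$, the seller's privacy therefore costs a factor of $d^{1/6}$ in data.

3. For $N$ between a constant multiple of $N^*$ and $d$, and equally likely values, we show that inducing an effort of cost $c$ requires payments with range $\Omega(cd/(\gamma^2N))$. Our scheme is within a factor $O(\ln N)$ of this.

### 1.4 Structure of the paper

Section 2 reviews related work and tools, and Section 3 defines the model. Section 4 presents the scheme, Section 5 proves the lower bounds, and Section 6 treats effort and risk. We conclude in Section 7. Two technical lemmas are proved in the appendices.

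## 2 Background

### 2.1 Related Work

For known distributions, truthful payments come from proper scoring rules [1, 2], and are characterized by power diagrams [3, 4]. Learning payments from data has been studied in multi-task peer prediction [5, 6]. The incentive goals there are different, and the sample bounds for unrestricted finite distributions are at least linear in the support size.

Another line of work uses samples that the agent has not seen, and requires correct incentives in expectation over those samples [7, 8, 9]. Very few samples may then suffice. In particular, Frongillo, Kimpara and Waggoner [8] construct proper losses from unbiased estimators and Poisson sampling, and our Lemma 1 is of this kind. In our setting the seller sees the realized payments, so correctness in expectation is not enough.

The closest results are in distribution testing. The quantity $N^*$ is the sample complexity of testing whether two unknown distributions are equal, with error probability $\delta/n$ [10, 11, 12, 13]. Gerber, Han and Polyanskiy [14] learn a set that separates two distributions at this rate. Together with a threshold estimated from fresh samples, this gives our upper bound for $n=2$.

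These results leave two gaps. First, separators learned for different pairs need not be differences of one family of payment vectors, a constraint emphasized in [1]. Second, testing lower bounds do not give the exponent $2/3$ here. The seller knows its distribution, and matching a known distribution to the correct sample takes only order $\sqrt d$ observations [14, 15]. Our lower bound has to use the fact that the seller's choice depends on few linear functions of its belief.

We borrow the paired perturbations of Paninski [16], and the idea of hiding light outcomes among heavy ones [10, 11, 12]. Counts of coincidences are used for testing in [16]. Harmonic sums replace logarithms of counts in entropy estimation [17].

### 2.2 Probabilistic Tools

We write $C$ and $\kappa$ for large and small positive absolute constants, which may change between occurrences.

In a sample of size $\mathrm{Poi}(m)$ from $p$, the counts of the outcomes are independent, with laws $\mathrm{Poi}(mp(\omega))$. For $Y\sim\mathrm{Poi}(\mu)$, the Chernoff bound gives
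$$\Pr\big((\sqrt Y-\sqrt\mu)^2\ge s\big)\le 2e^{-s}. \tag{2}$$

The Bhattacharyya coefficient is $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over products and jointly concave, and it does not decrease when the same random map is applied to both laws. If a fair bit selects $P$ or $Q$, any guess of the bit from one draw errs with probability at least $\mathrm{BC}(P,Q)^2/4$. Hölder's inequality gives
$$\mathrm{BC}(P,Q)^2\ge 1\big/E_P[(dQ/dP)^2]. \tag{3}$$

We also use the identity tester of [15]. Given a distribution $r$ on $d$ outcomes and $C(\sqrt{d\ln(1/\delta')}+\ln(1/\delta'))/\gamma^2$ samples from $p$, it distinguishes $p=r$ from $\mathrm{TV}(p,r)\ge\gamma$ with error probability at most $\delta'$.

## 3 The Sampling Scenario

The seller can learn a value $x\in X$ at cost $c>0$, and the buyer later observes $\omega\in\Omega$. Here $|X|=n$ and $|\Omega|=d$. Let $\pi_x$ be the probability of $x$, and let $p_x$ be the distribution of $\omega$ given $x$. The problem is *$\gamma$-separated* if $\mathrm{TV}(p_x,p_y)\ge\gamma$ for all $x\ne y$.

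A payment scheme assigns a vector $u_x\in\mathbb R^\Omega$ to each report. As in [1], it is *proper* if it meets three requirements.

1. **Truth telling:** $p_x\cdot(u_x-u_y)>0$ for all $x\neq y$.
2. **Individual rationality:** $\sum_x\pi_x\,p_x\cdot u_x>c$.
3. **Investment:** $\sum_x\pi_x\,p_x\cdot(u_x-u_y)>c$ for all $y$.

We call a scheme *truthful* if it meets the first requirement. We return to the other two in Section 6.

A seller may be willing to reveal a little about its beliefs by choosing among several contracts.

***Definition* 1.** *An $R$-menu offers at most $R$ payment vectors for each report. It is truthful if, for every $x$, some offered vector maximizes the expected payment under $p_x$, and all maximizing choices have report $x$.*

Payment schemes are the case $R=1$. The case $R=\infty$ includes direct revelation.

***Definition* 2.** *A designer is a possibly randomized algorithm that receives $N$ independent samples from each $p_x$. We denote by $N_R$ the least $N$ for which some designer outputs a truthful $R$-menu with probability at least $1-\delta$ on every $\gamma$-separated problem.*

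## 4 The Harmonic Payment Scheme

Let $H(k)=1+\frac12+\dots+\frac1k$, with $H(0)=0$.

**Algorithm 1 [Harmonic Payments].** Put $m=N/2$. For each $x\in X$:

1. Draw an independent $\mathrm{Poi}(m)$ number, and keep that many samples of $p_x$ (all $N$, if the number exceeds $N$).
2. Let $Y_{\omega,x}$ be the number of kept samples equal to $\omega$.
3. Set
$$u_x(\omega)=H(Y_{\omega,x})-\frac1m\sum_{\omega'}(Y_{\omega',x}-1)_+ .$$

In the example, Eli receives a bonus that grows with the number of times the new signature appears in the records of the fault he named. He pays a fee proportional to the number of repetitions within those records. The algorithm needs neither $d$ nor $\gamma$, and $u_x$ depends only on the samples for $x$.

***Proposition* 1.** *Assume (1) and $N\ge CN^*$. Let the seller's belief $\tilde p_x$ be either $p_x$ or the empirical distribution of $M\ge N$ samples from $p_x$, independent of the buyer's. With probability at least $1-\delta$, Algorithm 1 satisfies*
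$$\tilde p_x\cdot(u_x-u_y)>\kappa\gamma^2\min(1,N/d)\qquad\text{for all }x\ne y .$$

The proof treats each outcome separately. We first show that the fee balances the bonus in expectation. Write
$$F(\lambda,\mu)=E_{Y\sim\mathrm{Poi}(\mu)}\big[\lambda H(Y)-(Y-1)_+\big],\qquad \Delta(\lambda,\mu)=\frac{(\lambda-\mu)^2}{1+\lambda+\mu}.$$

***Lemma* 1.** *For all $\lambda,\mu\ge0$, we have $F(\lambda,\lambda)-F(\lambda,\mu)\ge\Delta(\lambda,\mu)/2$.*

*Proof.* The identity $\frac{d}{d\mu}Ef(Y)=E[f(Y+1)-f(Y)]$ gives
$$\partial_\mu F=\lambda E\frac1{Y+1}-\Pr(Y\ge1)=(\lambda-\mu)\frac{1-e^{-\mu}}{\mu}.$$
Integrate between $\mu$ and $\lambda$, using $(1-e^{-s})/s\ge1/(1+s)$. □

Next we bound the fluctuations. For fixed $\lambda\ge0$, put $z=\lfloor\lambda\rfloor+1$ and define, for integers $k\ge0$,
$$a(k)=H(z)-H(k),\qquad b(k)=(k-1)_+-(z-1),$$
$$r(k)=\lambda a(k)+b(k),\qquad \Phi_s(k)=\lambda(e^{sa(k)}-1)+sb(k).$$
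Write $E_\mu$ for expectation over $Y\sim\mathrm{Poi}(\mu)$, and let $\bar r(\lambda)=E_\lambda r(Y)$.

***Lemma* 2.** *There are absolute constants $\kappa_1,C_1>0$ such that, for all $\lambda,\mu\ge0$ and $0<t\le\kappa_1/H(z)$,*
$$\ln E_\lambda e^{\Phi_t(Y)}\le t\bar r(\lambda)+C_1t^2\min(1,\lambda),$$
$$\ln E_\mu e^{\Phi_{-t}(Y)}\le -t\bar r(\lambda)-\kappa_1t\Delta(\lambda,\mu)+C_1t^2\min(1,\lambda+\mu).$$

The proof is in Appendix A.

*Proof of Proposition 1.* Some Poisson number in Step 1 exceeds $N$ with probability at most $ne^{-N/6}\le\delta/2$. We may therefore analyze untruncated Poisson counts.

Fix $x$, and let $\lambda_\omega=mp_x(\omega)$. For every $\theta\in\mathbb R^\Omega$,
$$E\,e^{m\theta\cdot\tilde p_x}\le\exp\sum_\omega\lambda_\omega(e^{\theta_\omega}-1). \tag{4}$$
For exact beliefs this follows from $\theta\le e^\theta-1$. For empirical beliefs the left side is $(\sum_\omega p_x(\omega)e^{m\theta_\omega/M})^M$, and we use $1+v\le e^v$ and $e^{m\theta/M}-1\le\frac mM(e^\theta-1)$.

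Let $a_\omega,b_\omega,\Phi_{s,\omega}$ be the functions defined above for $\lambda=\lambda_\omega$. For each report $y$, set
$$T_y=\sum_\omega\big[m\tilde p_x(\omega)\,a_\omega(Y_{\omega,y})+b_\omega(Y_{\omega,y})\big].$$
Then $T_y-T_x=m\,\tilde p_x\cdot(u_x-u_y)$. By (4) and the independence of the counts,
$$Ee^{sT_y}\le\prod_\omega Ee^{\Phi_{s,\omega}(Y_{\omega,y})}.$$

For $y\ne x$, put $\mu_\omega=mp_y(\omega)$. Separation and the Cauchy–Schwarz inequality give
$$\sum_\omega\Delta(\lambda_\omega,\mu_\omega)\ge G:=\frac{\gamma^2N^2}{N+d}.$$
Also, $\sum_\omega\min(1,\lambda_\omega+\mu_\omega)\le K:=\min(N,d)$.

Let $\bar T=\sum_\omega\bar r(\lambda_\omega)$. By Lemma 2, each of the events
$$T_x\ge\bar T+\kappa_1G/3,\qquad T_y\le\bar T+2\kappa_1G/3$$
has probability at most $\exp(-\kappa_1tG/3+C_1t^2K)$, for any $0<t\le\kappa_1/(1+\ln N)$. Optimizing $t$ bounds this by
$$\exp\Big(-\kappa\min\Big\{\frac{G^2}K,\ \frac G{1+\ln N}\Big\}\Big). \tag{5}$$

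Write $N=AN^*$ and $\ell=\ln(d/\gamma)$. Since $G\ge\frac{\gamma^2}{2}\min(N,N^2/d)$, we have $G^2/K\ge A^2L/4$. Since $d\ge L\ell^3$, we also have $G\ge AL\ell/2$. Finally, $N^*\le2d/\gamma^2$ gives $1+\ln N\le(4+\ln A)\ell$.

For $A\ge C$, the bound (5) is thus at most $\delta/(2n^2)$. There are $n^2$ events in all. Outside their union, every truth-telling margin exceeds
$$\frac{\kappa_1G}{3m}\ge\frac{\kappa_1}3\gamma^2\min(1,N/d).\qquad\square$$

## 5 Lower Bounds and the Price of Partial Revelation

### 5.1 Independent Pairs of Values

Both lower bounds group the values into independent, identically distributed pairs. If $n$ is odd, we generate one extra pair and keep only one of its values.

In each pair, a hidden fair bit $B\in\{1,2\}$ selects the value that receives a *plain* distribution. The other value receives a perturbation of it. We represent the plain distribution by a positive multiple $\tau$ of it, which does not affect the seller's choice. Let $D$ be the buyer's data about the pair. It will take countably many values.

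A *rule* assigns to each $D$ an $R$-menu for the two values. Let $U_D$ be the matrix whose rows are the offered payment vectors, and let $P_b$ be the law of $(D,U_D\tau)$ given $B=b$.

***Lemma* 3.** *If $\mathrm{BC}(P_1,P_2)\ge\frac12e^{-L/20}$ for every rule, then every $R$-menu computed from the data of all pairs fails to be truthful with probability at least $3\delta$.*

*Proof.* Guess $B$ to be the report attached to a best offer under $\tau$, among the offers for the pair. The guess is a function of $(D,U_D\tau)$, and it is correct if the menu is truthful. Under every rule it errs with probability at least $\varphi=e^{-L/10}/16$.

Let $f(D)$ be the infimum, over menus, of the conditional error probability given $D$. Then $Ef(D)\ge\varphi$. Given all data and the designer's coins, the menu is fixed and the pairs are independent. Hence all guesses are correct with probability at most
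$$E\prod_j(1-f(D_j))\le(1-\varphi)^{\lfloor n/2\rfloor}\le\exp\big(-(\delta/3)^{1/10}/16\big).$$
For $\delta\le1/100$, this is at most $1-3\delta$. □

### 5.2 Direct Revelation

With unrestricted menus, the problem reduces to identity testing, and the standard arguments [15, 16] apply.

***Proposition* 2.** *Under (1), $\sqrt{dL}/(30\gamma^2)\le N_\infty\le C\sqrt{dL}/\gamma^2$.*

*Proof.* For the upper bound, offer the quadratic scoring vector $\omega\mapsto2r(\omega)-\|r\|_2^2$ for every distribution $r$. The unique best choice under $p_x$ is $r=p_x$. Attach to $r$ the first value whose sample passes the identity test against $r$, or any value if none does. Use $\delta'=\delta/n^2$, with the tester's coins drawn in advance. With probability at least $1-\delta$, all $n^2$ tests against the true distributions are correct, and the menu is truthful.

For the lower bound, form $d'=\lfloor d/4\rfloor$ blocks, each containing two couples of outcomes. Each pair of values selects one couple from every block at random. The plain distribution is uniform on the selected outcomes. The perturbed one gives couple $i$ the probabilities $(1\pm2\gamma\sigma_i)/(2d')$, where the $\sigma_i$ are independent fair signs.

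Within a pair, the distance is $\gamma$. Two different pairs select different couples in at least a quarter of the blocks, except with probability $e^{-d'/8}$. By (1), the problem is $\gamma$-separated with probability at least $1-\delta$.

Include the selected couples in $D$, so that $\tau$ is a function of $D$. Given these couples, let $P$ and $Q$ be the laws of the plain and perturbed samples. For independent sign vectors $\sigma,\sigma'$,
$$E_P[(dQ/dP)^2]=E\big(1+4\gamma^2\sigma\cdot\sigma'/d'\big)^N\le e^{8\gamma^4N^2/d'}.$$
By (3), $\mathrm{BC}(P_1,P_2)=\mathrm{BC}(P,Q)^2\ge e^{-8\gamma^4N^2/d'}$. If $N<\sqrt{dL}/(30\gamma^2)$, Lemma 3 applies. The designer then fails with probability at least $2\delta$ on some separated problem. □

### 5.3 Payment Schemes and Bounded Menus

***Proposition* 3.** *Under (1), for every finite $R\ge1$,*
$$N_R\ge\kappa\left(\min\Big\{\Big(\frac{d^2L}{\gamma^4}\Big)^{1/3},\ \frac d{R\gamma^2}\Big\}+\frac{\sqrt{dL}}{\gamma^2}\right).$$
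*In particular, $N_R=\Theta(N^*)$ whenever $1\le R\le(d/(L\gamma^2))^{1/3}$.*

The idea is to hide the perturbation among heavy outcomes whose probabilities are random. The seller knows which outcomes are heavy. A small menu, however, only examines a few weighted sums of its probabilities, and the randomness of the heavy outcomes masks the evidence in those sums.

Let $\alpha=8N/d$ and $\rho=72\gamma\le\frac12$, and suppose that $\alpha\le1/10$. For one pair, assign *intensities* to the outcomes independently as follows.

- With probability $\alpha$, the outcome is *heavy*. Both values receive the same intensity, drawn from the Gamma distribution with shape 3 and rate 1.
- Otherwise it is *light*. The plain value receives intensity $\alpha$. The other value receives $\alpha(1+\rho)$ or $\alpha(1-\rho)$, with equal probability.

Each $p_x$ is the normalization of its intensity vector $\lambda_x$, and $\tau$ is the plain intensity vector. The data $D$ consist of independent Poisson counts with these intensities, for both values.

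***Lemma* 4.** *Let $\varepsilon=\rho^2\alpha$. There is an absolute constant $C_2$ such that, if $\varepsilon R\le1/C_2$, every rule satisfies*
$$\mathrm{BC}(P_1,P_2)\ge\tfrac12\exp\big(-C_2(d\alpha\varepsilon^2+\varepsilon R)\big).$$

The proof is in Appendix B.

*Proof of Proposition 3.* Suppose a designer succeeds with $N$ samples. Proposition 2 gives $N\ge\sqrt{dL}/(30\gamma^2)$. If $N>d/80$, then $N^3\ge\kappa d^2L/\gamma^4$, and we are done. Otherwise $\alpha\le1/10$, and we use the construction above.

Chernoff bounds show that the following statements all hold, except with probability $Cn^2e^{-\kappa N}$.

1. Every total intensity lies between $2N$ and $18\alpha d$. For the lower bound, at least half of the outcomes are light. For the upper bound, the heavy intensity $Z$ of an outcome (zero if it is light) satisfies $Ee^{Z/2}=1+7\alpha$. The heavy total therefore exceeds $16\alpha d$ with probability at most $e^{-\alpha d}$.

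2. For all $x\ne y$, we have $\sum_\omega(\lambda_x(\omega)-\lambda_y(\omega))_+\ge\rho\alpha d/4$. Within a pair, at least $d/4$ outcomes contribute $\rho\alpha$ each. Across pairs, at least $\alpha d/4$ outcomes have intensity at least 1 for $x$ and are light for $y$. Each of these contributes at least $1/2$.

3. Every value has total count at least $N$.

Since $N\ge L/(30\gamma_0^2)$, the exceptional probability is at most $\delta$.

Apply statement 2 with $x$ as the value of smaller total intensity. This gives
$$\mathrm{TV}(p_x,p_y)\ge\frac{\rho\alpha d/4}{18\alpha d}=\gamma.$$
By statement 3, we can run the designer on the Poisson data: order each value's observations at random and keep the first $N$. The resulting menu fails with probability at most $2\delta$.

By Lemmas 3 and 4, this requires either $\varepsilon R\ge\kappa$ or $d\alpha\varepsilon^2\ge\kappa L$. The first alternative gives $N\ge\kappa d/(R\gamma^2)$, and the second gives $N^3\ge\kappa d^2L/\gamma^4$. The final assertion follows from Proposition 1. □

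## 6 Investment and Risk

Zohar and Rosenschein observed that a weak verifier forces large differences between payments [1, Section 3.3.1]. Scarce data have a similar effect.

***Proposition* 4.** *Assume (1).*

*(a) If $N\ge CN^*$, a shifted and scaled harmonic scheme is, with probability at least $1-\delta$, proper for every $\pi$ with $\max_x\pi_x\le1/2$. Its payments lie between $0$ and $Cc\gamma^{-2}\max(1,d/N)\ln N$.*

*(b) Let $\pi$ be uniform and $N\ge1$. Suppose a designer's payments always lie in an interval of length $\Gamma$, and satisfy the investment requirement with probability at least $1-\delta$ on every $\gamma$-separated problem. Then $\Gamma\ge cd/(96\gamma^2N)$.*

*Proof.* (a) Let $g$ be the margin in Proposition 1, and pay $(2c/g)(u_x(\omega)+2)$. These payments lie in the stated range, because $-2\le u_x(\omega)\le H(N)$. Guessing $y$ loses more than $2c(1-\pi_y)\ge c$, which gives investment. Guessing earns a nonnegative amount, so individual rationality follows.

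(b) Form $d'=\lfloor d/2\rfloor$ couples of outcomes. Let $p_x$ give couple $i$ the probabilities $(1\pm\rho\sigma_{x,i})/(2d')$, where now $\rho=4\gamma$ and all signs are independent and fair. As in Proposition 2, the problem is separated with probability at least $1-\delta$.

Let $\bar u$ be the average payment vector. Averaging the investment constraints gives
$$c<\frac1n\sum_xp_x\cdot(u_x-\bar u)=\frac\rho{2nd'}\sum_{x,i}\sigma_{x,i}v_{x,i}. \tag{6}$$
Here $v_{x,i}$ is the difference between the two entries of $u_x-\bar u$ on couple $i$, so $|v_{x,i}|\le2\Gamma$.

Condition on the samples and the designer's coins. The signs remain independent. If the two counts on a couple differ by $k$, the mean $\beta$ of its sign satisfies $|\beta|=\tanh(|k|\operatorname{artanh}\rho)\le\rho|k|$.

Generate each sign by forcing it to $\operatorname{sign}\beta$ with probability $|\beta|$, and tossing a fair coin otherwise. With probability at least $1/2$, at most $2\rho Nn$ signs are forced. Given the forced set, the other signs contribute a nonpositive amount with probability at least $1/2$.

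Thus the right side of (6) is at most $2\rho^2\Gamma N/d'$ with probability at least $1/4>2\delta$. This forces $\Gamma\ge cd'/(32\gamma^2N)$, and $d'\ge d/3$. □

## 7 Conclusions

Under (1), we have determined the sample complexity of truthful payment schemes up to a constant factor. For fixed $n,\gamma,\delta$, it is of order $d^{2/3}$. This is less than the order $d$ needed to learn the distributions, and more than the order $\sqrt d$ needed when the seller discloses its beliefs. Menus with up to order $d^{1/3}$ contracts per report do not reduce it.

We have not determined the sample complexity for larger finite menus, or for parameters outside (1). A logarithmic gap remains in Proposition 4. Our scheme also leaves the seller a surplus, and it would be interesting to know how many samples are needed to bring the expected payment close to $c$.

## A Proof of Lemma 2

Write $w=(\sqrt k-\sqrt\lambda)^2$, and omit the argument $k$ from $a,b,r,\Phi_s$.

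**Pointwise bounds.** We claim that, for $|s|\le1/(2H(z))$,
$$a_+\le C(1+w),\qquad |r|\le C(1+w)(1+a_+),\qquad 0\le\Phi_s-sr\le Cs^2(1+w)(1+a_+)^2. \tag{7}$$
Note that $\Phi_s-sr=\lambda(e^{sa}-1-sa)\ge0$.

Suppose first that $k\ge z$. Then $a\le0$ and
$$0\le r=\sum_{j=z+1}^k(1-\lambda/j)\le(k-\lambda)^2/k\le4w.$$
Using the power series, and then $e^{|a|}\le k/z$, we get
$$\Phi_s-sr\le4s^2\lambda\big(e^{|a|/2}-1-|a|/2\big)\le2s^2\lambda\big(e^{|a|/2}-1\big)^2\le2s^2w.$$

Suppose next that $k<z$. Then $0<a\le H(z)$, so $\Phi_s-sr\le s^2\lambda a^2$. There are two cases.

- If $k\le\lambda/4$, then $\lambda\le4w$, $a\le1+\lambda$, and $|r|\le\lambda(1+a)$.
- Otherwise $1\le k\le\lambda$, and $a\le4(z-k)/\lambda\le4$. Moreover,
$$|r|\le\sum_{j=k+1}^z|\lambda/j-1|\le4(z-k)^2/\lambda,\qquad (z-k)^2/\lambda\le8w+2.$$

This proves (7) in all cases.

We need one more bound. For every $k$, we have $e^{-a}\le(k+1)/z$ and $b\ge k-\lambda-1$. The function $s\mapsto\Phi_s$ is convex and vanishes at 0. Hence, for $0<t\le1/2$,
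$$\Phi_{-t}\le2t\,\Phi_{-1/2}\le t\big(2-(\sqrt{k+1}-\sqrt\lambda)^2\big). \tag{8}$$

Now let $Y\sim\mathrm{Poi}(\mu)$, $W=(\sqrt Y-\sqrt\mu)^2$, and $h=(\sqrt\lambda-\sqrt\mu)^2$. By (2) and (7), $|\bar r(\lambda)|\le C_0$ for an absolute constant $C_0$. Put $h_0=6(6+C_0)$.

**Distant means: $h>h_0$.** The triangle inequality gives
$$h\le3\big((\sqrt{Y+1}-\sqrt\lambda)^2+1+W\big).$$
By (8), $\Phi_{-t}(Y)\le t(3+W-h/3)$. By (2), $Ee^{W/2}\le3$, so Jensen's inequality gives $Ee^{tW}\le3^{2t}$. Therefore
$$\ln E_\mu e^{\Phi_{-t}(Y)}\le t(6-h/3)\le-t\bar r(\lambda)-th/6.$$
Since $\Delta(\lambda,\mu)\le2h$, the second inequality of the lemma follows for $\kappa_1\le1/12$.

**Nearby means: $h\le h_0$.** Here $w\le2W+2h_0$ at $k=Y$. We treat together the case $s=-t$, and the case $s=t$ with $\mu=\lambda$.

In the first case, (8) gives $\Phi_s\le1$. In the second case $w=W$ and $t(1+a_+)\le2\kappa_1$, so (7) gives $\Phi_s\le(1+W)/2$ when $\kappa_1$ is small. Using $e^v\le1+v+v^2e^{v_+}$ and (7), we obtain in both cases
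$$e^{\Phi_s(Y)}-1-sr(Y)\le Cs^2(1+W)^4e^{W/2}. \tag{9}$$
By (2), the right side has expectation at most $Cs^2$.

If $\lambda+\mu<1$, we can say more. At $Y=0$ we have $r=\lambda$ and $\Phi_s=\lambda(e^s-1)$, so the left side of (9) is at most $Cs^2\lambda$. At $Y=k\ge1$ we have $W\le k$ and $\Pr(Y=k)\le\mu/k!$. These values contribute at most $Cs^2\mu$ to the expectation.

Consequently,
$$\ln E_\mu e^{\Phi_s(Y)}\le sE_\mu r(Y)+Cs^2\min(1,\lambda+\mu).$$
For $s=t$, this is the first inequality of the lemma. For $s=-t$, the second follows from Lemma 1, because $E_\mu r(Y)-\bar r(\lambda)=F(\lambda,\lambda)-F(\lambda,\mu)$. □

## B Proof of Lemma 4

We couple the two posterior laws of $\tau$ so that they differ in few coordinates. We then reproduce the effect of this difference on the menu by a small shift of the heavy intensities.

**Step 1: The posterior of one outcome.** Suppose the counts for the two values are $(i,j)$, and let $s=i+j$. Under either value of $B$, the probability that the outcome is heavy and has these counts is
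$$q(i,j)=\frac{\alpha\,(s+2)!}{2\cdot3^{s+3}\,i!\,j!}.$$
Given this event, its intensity has the Gamma distribution with shape $s+3$ and rate 3.

Let $o_b$ be the posterior odds of light against heavy, given $B=b$. Then
$$o_1=\frac{162(1-\alpha)e^{-2\alpha}(3\alpha)^{s-1}}{(s+2)!}\,g_j,\qquad g_j=\frac{e^{-\rho\alpha}(1+\rho)^j+e^{\rho\alpha}(1-\rho)^j}2,$$
and $o_2$ is the same expression with $g_i$ in place of $g_j$.

As a function of $\rho$, $g_j$ is even and equals 1 at zero. Bounding its second derivative gives $|g_j-1|\le C\rho^2\alpha$ for $j\le1$, and $|g_j-1|\le C\rho^22^j$ for all $j$. Since $6\alpha\le1$, it follows that
$$o_1,o_2\le C,\qquad |o_1-o_2|\le\frac{C\varepsilon}{(s+2)!}\qquad\text{for }s\ge1. \tag{10}$$
For $s=0$, we have $o_1=o_2$.

**Step 2: The coupling.** Fix $D$, and hence $U=U_D$, which has at most $2R$ rows. Let $k(D)$ be the number of outcomes with $s\ge1$.

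Independently for each outcome, draw a uniform number in $[0,1]$ and a Gamma variable $\xi_\omega$ with shape $s+3$ and rate 3. Call the outcome light under $b$ if the uniform number is at most $o_b/(1+o_b)$. Set $\tau^b_\omega=\alpha$ in that case, and $\tau^b_\omega=\xi_\omega$ otherwise. Then $\tau^b$ has the law of $\tau$ given $D$ and $B=b$.

Let $I$ be the set of outcomes that are heavy under at least one value of $b$. Let $J\subseteq I$ contain those that are heavy under exactly one. The difference $v=\tau^1-\tau^2$ is supported on $J$.

Condition on $I$. By (10), an outcome with $s\ge1$ had probability at least $1/C$ of entering $I$. Each such member of $I$ therefore belongs to $J$ independently, with conditional probability at most $C\varepsilon/(s+2)!$. Outcomes with $s=0$ never belong to $J$. Thus the coordinates of $v$ are conditionally independent, vanish when $s=0$, and satisfy
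$$|Ev_\omega|\le C\varepsilon,\qquad Ev_\omega^2\le C\varepsilon .$$

**Step 3: Moving the difference.** Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the span of the rows of $U$ restricted to $I$. Its trace is at most $2R$. Still conditioning on $I$, we have
$$E\sum_{\omega\in J}\Pi_{\omega\omega}\le C\varepsilon R,$$
$$E\|\Pi v\|^2=\|\Pi Ev\|^2+\sum_{\omega\in I}\Pi_{\omega\omega}\operatorname{Var}v_\omega\le C\big(\varepsilon^2k(D)+\varepsilon R\big).$$
If $C_2$ is large enough, Markov's inequality shows that with probability at least $1/2$,
$$\sum_{\omega\in J}\Pi_{\omega\omega}\le\tfrac12,\qquad\|\Pi v\|^2\le C\big(\varepsilon^2k(D)+\varepsilon R\big). \tag{11}$$

Suppose (11) holds, and let $S$ be the coordinate projection onto $I\setminus J$. Every $y$ in the range of $\Pi$ satisfies $y_\omega^2\le\Pi_{\omega\omega}\|y\|^2$, so $\|Sy\|^2\ge\|y\|^2/2$. On this range, $\Pi S\Pi$ therefore has an inverse of norm at most 2.

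Solve $\Pi Sy=\Pi v$ with $y$ in the range of $\Pi$, and put $\eta=Sy$. Then $\eta$ is supported on $I\setminus J$, and
$$U\eta=Uv,\qquad \|\eta\|^2=y\cdot\Pi v\le2\|\Pi v\|^2. \tag{12}$$

**Step 4: Absorbing the shift.** Let $\xi$ have the Gamma distribution with shape 3 and rate 3. Direct integration shows that the laws of $\xi$ and $\xi+t$ have Bhattacharyya coefficient
$$\big(1+\tfrac32|t|\big)e^{-3|t|/2}\ge e^{-9t^2/8}.$$
The same lower bound holds for larger shapes, which arise by adding an independent Gamma variable.

Condition on $(I,J,v)$ satisfying (11). The coordinates of $\tau^2$ in $I\setminus J$ are still independent Gamma variables, and its other coordinates are fixed. By (12), $U\tau^1=U(\tau^2+\eta)$. The conditional laws of $U\tau^1$ and $U\tau^2$ therefore have coefficient at least $e^{-9\|\eta\|^2/8}$.

By joint concavity, their coefficient given only $D$ is at least
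$$\tfrac12\exp\big(-C(\varepsilon^2k(D)+\varepsilon R)\big). \tag{13}$$

**Step 5: Summing over the data.** Given $B=b$, the count pairs of different outcomes are independent, with law $Q_b(i,j)=q(i,j)(1+o_b)$. By (10),
$$\sum_{i,j}\big(\sqrt{Q_1}-\sqrt{Q_2}\big)^2\le\sum_{i,j}q(i,j)(o_1-o_2)^2\le C\alpha\varepsilon^2.$$
Also, $Q_b(s\ge1)\le3\alpha$. Together with (13), this yields
$$\mathrm{BC}(P_1,P_2)\ge\tfrac12e^{-C\varepsilon R}\Big(\sum_{i,j}\sqrt{Q_1Q_2}\;e^{-C\varepsilon^2\mathbf 1[s\ge1]}\Big)^d\ge\tfrac12e^{-C\varepsilon R}(1-C\alpha\varepsilon^2)^d.$$
Since $\varepsilon\le1/C_2$, the lemma follows when $C_2$ is large enough. □

## References

[1] A. Zohar, J. S. Rosenschein, Mechanisms for information elicitation, Artificial Intelligence 172 (2008).

[2] N. Miller, P. Resnick, R. Zeckhauser, Eliciting informative feedback: The peer-prediction method, Management Science 51 (2005).

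[3] N. Lambert, Y. Shoham, Eliciting truthful answers to multiple-choice questions, in: EC, 2009.

[4] R. Frongillo, J. Witkowski, A geometric perspective on minimal peer prediction, ACM Transactions on Economics and Computation 5 (2017).

[5] V. Shnayder, A. Agarwal, R. Frongillo, D. C. Parkes, Informed truthfulness in multi-task peer prediction, in: EC, 2016.

[6] G. Schoenebeck, F.-Y. Yu, Learning and strongly truthful multi-task peer prediction: A variational approach, in: ITCS, 2021.

[7] H. Fu, N. Haghpanah, J. Hartline, R. Kleinberg, Optimal auctions for correlated buyers with sampling, in: EC, 2014.

[8] R. Frongillo, D. Kimpara, B. Waggoner, Proper losses for discrete generative models, arXiv:2211.03761.

[9] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, B. Waggoner, Sample complexity of peer prediction, arXiv:2608.16838.

[10] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White, Testing that distributions are close, in: FOCS, 2000.

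[11] P. Valiant, Testing symmetric properties of distributions, SIAM Journal on Computing 40 (2011).

[12] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant, Optimal algorithms for testing closeness of discrete distributions, in: SODA, 2014.

[13] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, E. Price, Optimal testing of discrete distributions with high probability, in: STOC, 2021.

[14] P. R. Gerber, Y. Han, Y. Polyanskiy, Minimax optimal testing by classification, in: COLT, 2023.

[15] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price, Sample-optimal identity testing with high probability, in: ICALP, 2018.

[16] L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Transactions on Information Theory 54 (2008).

[17] P. Grassberger, Entropy estimates from insufficient samplings, arXiv:physics/0307138.
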